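# Flat Two-level ReLU Networks Have an Exact Error Rate Set by Halfspace Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum is stable for gradient descent with a fixed step size only if its sharpness is bounded. How much generalization this guarantees for two-level ReLU networks of unrestricted width has been open. The known upper and lower bounds differ by a power of the sample size, even for inputs uniform on a ball. We determine the exact order for every log-concave input distribution in the unit ball of $\mathbb R^d$. With $n$ samples, the worst-case test error at sharpness $S$ is, up to constants depending only on $d$, the probability that an input has halfspace depth at most $(S^{2d}/n^{d+3})^{1/(3d+3)}$. This error is attained by stable global minima and is also the minimax risk over flat targets. The proof applies the feature repopulation variables of Fang, Dong and Zhang to sharpness, which yields a necessary and sufficient condition for flatness.

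## 1 Introduction

Classical learning theory controls a model through an explicit constraint on its size or norm. Neural networks (NNs) are often trained with neither. One proposed substitute is the step size. A minimum is linearly stable for gradient descent with step $\eta$ only if the top eigenvalue of the Hessian, its *sharpness*, is at most $2/\eta$ (Wu et al., 2018). In practice, training tends to operate near this threshold (Cohen et al., 2021).

For two-level ReLU networks, bounded sharpness does imply generalization. For inputs uniform on a ball, Liang et al. (2025a) proved upper bounds no better than $n^{-1/(2d+2)}$, and lower bounds of order $n^{-2/(d+1)}$ for $d\ge2$. Both bounds concern a weighted variation class that contains the flat networks. It was not known how much is lost by passing to this class. We therefore ask: *Which two-level NNs can be made flat? And exactly how large can their test error be?*

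Our starting point is an idea of Fang et al. (2019). They separate the signed measure $\mu$ that defines the function from the population $\rho$ that carries it. Weight decay on the top layer then becomes $\int\mu^2/\rho$, and the best population of normalized features is proportional to $|\mu|$. We observe that sharpness is a supremum of expressions of the same form, and we prove that the same population is nearly optimal for it. This leads to three results.

- **Characterization.** The input distribution splits into cells. Up to constants, the least sharpness over all rescalings of a network is one plus the *largest* mass of neurons in a cell. The weighted variation of earlier work is the *average* of these masses.
- **Exact test error.** We give matching upper and lower bounds, with no logarithmic gap, for every log-concave distribution in the unit ball. At fixed sharpness the order is $n^{-2(d+3)/(3(d+1)^2)}$ on the ball. On a polytope it is $n^{-(d+3)/(3d+3)}\log^{d-1}n$.
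- **Separation.** On the ball, the weighted variation class has error at least of order $n^{-2/(3d+1)}$. No analysis of that class can give the true rate.

**Sketch.** Section 2 reviews earlier work. Section 3 expresses sharpness through $\mu$ and $\rho$. Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs, and Appendix B lists the standard facts they use.

**Notations.** The constants $c,C,n_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$ unless a subscript says otherwise. We write $|\cdot|$ for Euclidean norm, volume or cardinality, and $K^\circ$ for the polar of $K$. Also, $\sigma(t)=\max(t,0)$, $\tilde x=(x,1)$, and $\|\cdot\|$ without a subscript is the norm of $L^2(P)$.

## 2 Related Works

### 2.1 Weighted Variation View

Mulayoff et al. (2021) showed that stable interpolants in one dimension have bounded weighted total variation of the derivative. Nacson et al. (2023) extended this to several variables. Qiao et al. (2024) removed the interpolation assumption in one dimension and obtained nearly optimal rates on an interior interval. The closest work to ours is Liang et al. (2025a). They proved the bounds quoted above and identified neurons supported on small boundary caps as the source of error. Our lower bound also uses caps, but it places a rapidly oscillating function in each of them.

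Wu and Su (2023) relate sharpness to the path norm for bias-free networks with symmetric inputs. There every neuron is active on half of the data.

### 2.2 Data Geometry View

Liang et al. (2025b) proposed splitting the inputs by halfspace depth. They obtained non-matching bounds for radial distributions, again through weighted variation. Theorems 2 and 3 show that, for log-concave inputs, depth determines the answer, and they identify the threshold.

DeVore et al. (2023) and Yang and Shi (2026) study approximation under weighted $\ell_1$ constraints adapted to a domain. Our cells are log-concave versions of the Macbeath regions used by Bárány and Larman (1988). Pairing such regions with polar regions follows Arya et al. (2022).

### 2.3 Feature Repopulation View

Fang et al. (2019) study noisy gradient descent with explicit regularization at infinite width. They do not consider sharpness or test error rates. We borrow their variables $(\mu,\rho)$, their normalization of features, and the choice $\rho\propto|\mu|$, but none of their theorems. The new difficulty is that one population must work for all test functions at once. Lemma 4 resolves it.

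## 3 Two-level NN and Its Sharpness

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\sim P$ and $|y_i|\le1$. Let $P_n$ be the empirical measure and $f_0(x)=\mathbb E[y\mid x]$. We write $R$ and $R_n$ for the population and empirical mean squared errors. A network of arbitrary width $m$ is

$$f(x)=b_0+\sum_{k=1}^m u_k\sigma_k(x),\qquad \sigma_k(x)=\sigma(w_k\cdot x+b_k).$$

Its clipping to $[-1,1]$ is $\bar f$. Neuron $k$ is active on the halfspace $H_k=\{\sigma_k>0\}$, whose boundary we call its kink. We count $\mathbb R^d$ as a halfspace.

For a probability measure $Q$, define $\lambda_Q=\lambda_{\max}(\mathbb E_Q\nabla f\nabla f^\top)$, where the gradient is taken in all parameters. Equivalently,

$$\lambda_Q=\sup_{\mathbb E_Qr^2\le1}\Big\{(\mathbb E_Qr)^2+\sum_k\Big[(\mathbb E_Q r\sigma_k)^2+u_k^2\,|\mathbb E_Q r\tilde x1_{H_k}|^2\Big]\Big\}.\tag{3.1}$$

Suppose $|x_i|\le1$ and no sample lies on a kink. The Hessian of $R_n/2$ is then $\mathbb E_{P_n}\nabla f\nabla f^\top$ plus a block diagonal matrix. The $k$-th block has norm $|\mathbb E_{P_n}(f-y)\tilde x1_{H_k}|\le\sqrt{2R_n(f)}$. So stability at step $\eta$ implies

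$$\lambda_{P_n}\le 2/\eta+\sqrt{2R_n(f)}.$$

At zero loss, $\lambda_{P_n}$ is exactly the top Hessian eigenvalue.

Now discard neurons that vanish $P$-almost everywhere, and put

$$c_k=\mathbb E[x\mid H_k],\qquad h_k=\frac{\sigma_k}{\sigma_k(c_k)},\qquad \mu_k=u_k\sigma_k(c_k),\qquad \rho_k=\sigma_k(c_k)^2 .$$

Then $f=b_0+\sum_k\mu_kh_k$ and $\mathbb Eh_k=P(H_k)$. The $k$-th term of (3.1) becomes

$$\rho_k(\mathbb E_Qrh_k)^2+\frac{\mu_k^2}{\rho_k}|\mathbb E_Qr\tilde x1_{H_k}|^2\ \ge\ 2|\mu_k|\,|\mathbb E_Qrh_k|\,|\mathbb E_Qr1_{H_k}|.\tag{3.2}$$

The rescaling $(u_k,w_k,b_k)\mapsto(u_k/t,tw_k,tb_k)$ fixes $\mu$ and changes $\rho$ freely. Taking $r=1$ gives

$$\lambda_P\ge1+2V(\mu),\qquad V(\mu)=\sum_k|\mu_k|P(H_k)^2 .$$

Up to a bounded factor, and a minimum over the two orientations of each neuron, $V$ is the weighted variation of Section 2.1.

## 4 Analysis for Flat NN

### 4.1 Assumptions

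**Assumption 1.** $P$ has a density $p=e^{-U}$, where $U$ is convex and lower semicontinuous. We let $\Omega$ be the interior of $\{U<\infty\}$.

**Assumption 2.** $\Omega$ lies in the unit ball.

The second assumption is needed only to construct flat networks.

### 4.2 Criterion for Flatness

For $x\in\Omega$, define the symmetric convex body

$$M_x=\{z:\ U(x+z)\le U(x)+1,\ \ U(x-z)\le U(x)+1\},$$

and let $\|\cdot\|_x$ be the norm with unit ball $M_x$.

**Definition 1.** The *load* of a network is

$$N(\mu)=\sup_{x\in\Omega}\ \sum_{k:\ \|c_k-x\|_x\le1/8}|\mu_k|P(H_k).$$

Each summand equals $\mathbb E|u_k\sigma_k|$, so the load does not depend on $\rho$.

**Theorem 1 (Near Optimal Population).** Under Assumption 1, every network satisfies $\lambda_P\gtrsim1+N(\mu)$. Under Assumptions 1 and 2, the rescaling with $\rho_k=|\mu_k|$ satisfies $\lambda_P\lesssim1+N(\mu)$.

The neurons counted at $x$ all have $P(H_k)\asymp P(x+M_x)$. Hence $V(\mu)$ weights each local sum by the probability of its cell, whereas flatness bounds every local sum separately.

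### 4.3 Exact Test Error

The *halfspace depth* $D(x)$ is the least probability of a closed halfspace containing $x$. Define

$$W(v)=P\{x:D(x)\le v\},\qquad v_n=\Big(\frac{S^{2d}}{n^{d+3}}\Big)^{\frac1{3d+3}}.$$

**Theorem 2 (Upper Bound).** Let Assumption 1 hold and $S\ge1$. Let $\mathcal F$ be the set of networks of any width with $\min(\lambda_{P_n},\lambda_P)\le S$. Then

$$\mathbb E\sup_{f\in\mathcal F}\Big[\|\bar f-f_0\|^2-2\big(R_n(\bar f)-R_n(f_0)\big)\Big]_+\lesssim W(v_n).\tag{4.1}$$

If $d\ge4$, or if $d\ge2$ and $P$ is uniform on a ball, then also

$$\mathbb E\sup_{f\in\mathcal F}|R(\bar f)-R_n(\bar f)|\lesssim W(v_n).\tag{4.2}$$

Clipping does not increase $R_n$. So (4.1) bounds the excess risk of all flat networks that fit the sample at least as well as $f_0$, including all flat interpolants. It requires no regularity of $f_0$.

**Theorem 3 (Lower Bound).** Let Assumptions 1 and 2 hold, $S\ge2$ and $n\ge n_0$.

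1. Let all labels be zero. With probability at least $0.9$, there is a network with zero training loss, no sample on a kink, $|f|\le1$ on $\Omega$, $\lambda_{P_n}\le S$, and $\|f\|^2\gtrsim W(v_n)$.
2. For every estimator $\hat f$ there is a network $f_0$, with $|f_0|\le1$ on $\Omega$ and $\lambda_P\le S$, such that $\mathbb E\|\hat f-f_0\|^2\gtrsim W(v_n)$ when $y_i=f_0(x_i)$.

Thus $W(v_n)$ is the exact order of the worst-case error of stable interpolants, with $S=2/\eta$. It is also the minimax risk over flat targets, because (4.1) applies to approximate least squares over $\{\lambda_P\le S\}$.

**Corollary 4 (Rates).** Let $S\ge2$, $n\ge n_0$ and $v_n\le c$. For the uniform distribution on the unit ball, the error is of order

$$S^{\frac{4d}{3(d+1)^2}}\;n^{-\frac{2(d+3)}{3(d+1)^2}}.$$

For the uniform distribution on a polytope in the unit ball, it is of order $v_n\log^{d-1}(1/v_n)$, with constants depending on the polytope. Every convex body in the unit ball lies between these two cases.

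**Proposition 5 (Weighted Variation Is Lossy).** For the uniform distribution on the ball, both parts of Theorem 3 hold with the sharpness constraint replaced by $V(\mu)\le1$, and with $W(v_n)$ replaced by $n^{-2/(3d+1)}$.

We add three remarks.

- For every $d$ we have $\frac1{2d+2}<\frac2{3d+1}<\frac{2(d+3)}{3(d+1)^2}$. When $d=2$ these exponents are $1/6$, $2/7$ and $10/27$.
- The decay of the exponent with $d$ comes from the curved boundary. On a cube the exponent exceeds $1/3$ in every dimension. The same upper bound, up to logarithms, holds for Gaussian inputs, where $W(v)\asymp v\log^{(d-1)/2}(1/v)$ for small $v$.
- The dependence on the step size is also sharp. On the ball the worst-case error scales as $\eta^{-4d/(3(d+1)^2)}$.

## 5 Conclusions

In the repopulation variables, bounded sharpness means that every cell of the input distribution carries a bounded mass of neurons. This protects the points of depth above $v_n$, and it allows errors of constant size on a constant fraction of the remaining points. Our results concern the worst case over flat networks, and the constants depend on $d$. They do not say which flat network gradient descent reaches from a given initialization.

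## A Proofs in Section 4

### A.1 Cells

Put $\Delta_x(y)=\max\{1,U(y)-U(x)\}$ and

$$T_x(\kappa)=\{y:\|y-x\|_x\le\kappa\Delta_x(y)\}.$$

*John coordinates* at $x$ are affine coordinates $z$ centered at $x$ in which $B\subset M_x\subset\sqrt dB$, where $B$ is the unit ball. Let $a=d^{-3/2}/4$ and $\Gamma=\{\omega\in S^{d-1}:|\omega-e_1|\le a\}$.

**Lemma 1.** Let $x\in\Omega$.

(a) For all $z$, $U(x+z)\ge U(x)-\|z\|_x$. If $\|z\|_x\le1$, then $U(x+z)\le U(x)+\|z\|_x$. If $\|y-x\|_x\le1/8$, then $\|\cdot\|_x$ and $\|\cdot\|_y$ agree within a factor $2$, and $T_y(\kappa)\subset T_x(3\kappa+1)$.

(b) There is a set $\Xi_x\subset M_x^\circ$ with $|\Xi_x|\asymp|M_x^\circ|\asymp1/|M_x|$ such that

$$\xi\cdot(y-x)+a\|y-x\|_x\le\Delta_x(y)\qquad(\xi\in\Xi_x,\ y\in\mathbb R^d).\tag{A.1}$$

In suitable John coordinates, $\{\omega\cdot z>-2\}\subset T_x(3/a)$ for every $\omega\in\Gamma$.

(c) $D(x)\asymp p(x)|M_x|$, and $\int_{T_x(\kappa)}(1+\|y-x\|_x)^2dP\lesssim_\kappa D(x)$.

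(d) If a halfspace $H$ has positive probability and centroid $x$, then $P(H)/e\le D(x)\le P(H)$ and $H\subset T_x(\kappa_0)$, where $\kappa_0=\kappa_0(d)$.

*Proof.* (a) The first two claims follow from convexity along the line through $x$ in direction $z$. Let $\epsilon=\|y-x\|_x<1/2$. If $\|z\|_x\le1-2\epsilon$, then

$$U(y\pm z)\le U(x)+1-\epsilon\le U(y)+1 .$$

Hence $\|\cdot\|_y\le\|\cdot\|_x/(1-2\epsilon)$. For $\epsilon\le1/8$ this gives $\|x-y\|_y\le1/6$, and we repeat the argument with $x$ and $y$ exchanged. The inclusion follows because $\Delta_y\le\frac98\Delta_x$.

(b) Let $K=\{z:U(x+z)\le U(x)+1\}$, so that $M_x=K\cap(-K)$. In John coordinates,

$$K^\circ\subset M_x^\circ\subset B,\qquad B/\sqrt d\subset M_x^\circ\subset K^\circ-K^\circ .$$

So $K^\circ$ has width at least $d^{-1/2}$ in every direction. By John's theorem it contains a ball of radius $2a$. Let $\Xi_x$ be the concentric ball of radius $a$. Then $\xi\cdot z+a|z|\le1$ for $\xi\in\Xi_x$ and $z\in K$. Taking $z=(y-x)/\Delta_x(y)$, which lies in $K$, gives (A.1).

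After a rotation, each $\omega\in\Gamma$ equals $\xi/|\xi|$ for some $\xi\in\Xi_x\subset B$. Then $\omega\cdot z>-2$ implies $\xi\cdot z>-2$, and (A.1) gives the last claim.

(c) On $T_x(\kappa)$ we have $U(y)-U(x)\ge-\kappa$ if $\|y-x\|_x\le\kappa$, and $U(y)-U(x)\ge\|y-x\|_x/\kappa$ otherwise. So the integral is $\lesssim_\kappa p(x)|M_x|$.

For nonzero $\xi\in\Xi_x$, the halfspace $\{\xi\cdot(y-x)\ge0\}$ lies in $T_x(1/a)$. Thus $D(x)\lesssim p(x)|M_x|$. Conversely, any halfspace containing $x$ contains half of $x+M_x$, where $p\ge p(x)/e$.

(d) The depth bounds follow from Fact 1, applied to $P(\cdot\mid H)$. Let $z\in K$ with $x+z\in H$. Take the convex hull of $x+z$ and a half of $x+M_x$ contained in $H$. This set lies in $H\cap(x+K)$ and has volume $\gtrsim\|z\|_x|M_x|$. Since $P(H)\lesssim p(x)|M_x|$, we get $\|z\|_x\le\kappa_0$. For general $y\in H$, apply this to $z=(y-x)/\Delta_x(y)$. ∎

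Choose a maximal family of points $x_j\in\Omega$ for which the sets $E_j=x_j+M_{x_j}/64$ are disjoint. We abbreviate the subscript $x_j$ to $j$. The *cells* $Q_j=x_j+M_j/8$ cover $\Omega$. Indeed, $y+M_y/64$ meets some $E_j$, and two applications of Lemma 1(a) give $\|y-x_j\|_j\le5/64$.

Set $\kappa=\max(3\kappa_0+1,3/a)$ and

$$v_j=D(x_j),\qquad T_j=T_{x_j}(\kappa),\qquad G_j(y)=(1+\|y-x_j\|_j)1_{T_j}(y),\qquad \ell_j=\lfloor2U(x_j)\rfloor.$$

Lemma 1 has three consequences.

- $P(E_j)\asymp P(Q_j)\asymp\mathbb EG_j^2\asymp v_j$.
- $D\asymp v_j$ on $Q_j$.
- Every halfspace whose centroid lies in $Q_j$ is contained in $T_j$.

**Lemma 2.** For each $\ell$, every $\xi$ belongs to $O(1)$ of the sets $\Xi_j$ with $\ell_j=\ell$.

*Proof.* Suppose $\xi\in\Xi_i\cap\Xi_j$ and $\ell_i=\ell_j$. Applying (A.1) at both points gives $|\xi\cdot(x_i-x_j)|\le1$. For $y\in E_i$ we have $\Delta_j(y)=1$ and $\xi\cdot(y-x_j)\ge-2$. So $E_i\subset x_j+(3/a)M_j$. By symmetry, $|M_i|\asymp|M_j|$. Since the $E_i$ are disjoint, only $O(1)$ indices $i$ qualify. ∎

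### A.2 Counting Cells

**Lemma 3.** Let $0<v\le1/2$. Let $J(v)$ index the cells containing a point of depth in $[v/e,v]$. Then $v|J(v)|\asymp W(v)$, and $W(tv)\lesssim_tW(v)$ for $t\ge1$. Moreover, there is $c_0=c_0(d)>0$ such that $D\le v$ on every cell with $v_j<c_0v$, and

$$\sum_{j:\,v_j\ge c_0v}v_j(v/v_j)^\theta\lesssim_\theta W(v)\qquad(\theta>1).\tag{A.2}$$

*Proof.* **Step 1.** A point of depth at most $v$ lies in a halfspace of probability $v$. The centroid of that halfspace lies in a cell $Q_j$ with $j\in J(v)$, so the point lies in $T_j$. Hence $W(v)\lesssim v|J(v)|$.

**Step 2.** We claim that, for $t\ge1$,

$$|\{j:tv\le v_j<2tv\}|\lesssim|J(v)|\log^{d+1}(2t).\tag{A.3}$$

Take such a $j$ and a nonzero $\xi\in\Xi_j$. Since $v_j\ge v$, there is $\beta\ge0$ such that $H=\{\xi\cdot(y-x_j)\ge\beta\}$ has probability $v$. By (A.1), $H\subset T_j$. The centroid $x'$ of $H$ lies in a cell $Q_i$ with $i\in J(v)$. Let $i(j,\xi)$ be the first such index.

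Put $s=U(x')-U(x_j)\ge-\kappa$ and $L=2+|s|$. Half of $x'+M_{x'}$ lies in $H$, and $\Delta_j\le L$ there. So $|M_{x'}|\lesssim L^d|M_j|$. By Lemma 1(c), $v\lesssim e^{-s}L^dv_j$, which gives $L\lesssim\log(2t)$.

Let $z^*\in M_{x'}$ attain $\delta=\max_{z\in M_{x'}}\xi\cdot z$, and put $y^*=x'+z^*$. Then

$$\beta+\delta\le\xi\cdot(y^*-x_j)\le L .$$

With $\tau=\delta/(L+1)$, the set $(1-\tau)y^*+\tau(x_j+M_j)$ therefore lies in $H$. By convexity, $p\gtrsim p(x')$ on this set. Comparing its probability with $v\asymp p(x')|M_{x'}|$ gives $\tau^d|M_j|\lesssim|M_i|$. Since $\xi\in2\delta M_i^\circ$,

$$\xi\in C\log(2t)\,(|M_i|/|M_j|)^{1/d}M_i^\circ .$$

Now fix $i$. The pairs with $i(j,\xi)=i$ have $O(\log2t)$ possible values of $\ell_j$. For each value $\ell$ we have $|M_j|\asymp tve^{\ell/2}$. So all the corresponding $\xi$ lie in one set of volume $\lesssim\log^d(2t)/(tve^{\ell/2})$. By Lemma 2,

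$$\sum_j|M_j|\,\big|\{\xi\in\Xi_j:i(j,\xi)=i\}\big|\lesssim\log^{d+1}(2t).$$

Summing over $i$ and using $|M_j||\Xi_j|\asymp1$ proves (A.3).

**Step 3.** Choose $c_0$ so small that $D\le v$ on $Q_j$ whenever $v_j<c_0v$ or $j\in J(c_0v)$. Disjointness of the $E_j$ gives $v|J(c_0v)|\lesssim W(v)$.

Apply (A.3) with $c_0v$ in place of $v$. For $k\ge0$, the number of cells with $2^kc_0v\le v_j<2^{k+1}c_0v$ is $\lesssim(k+1)^{d+1}W(v)/v$. Summing over $k$ proves (A.2) and $W(tv)\lesssim_tW(v)$. Finally, $v|J(v)|\lesssim W(Cv)\lesssim W(v)$. ∎

### A.3 A Hardy Inequality

The sets $T_j$ can overlap heavily. The next lemma shows that this costs only a constant in $L^2(P)$.

**Lemma 4.** For all $r\in L^2(P)$, $\ \sum_j(\mathbb E\,G_jr)^2/v_j\lesssim\mathbb Er^2$.

*Proof.* **Step 1.** Let $K$ be compact and convex, with support function $h_K$. For real $g\in L^2(K)$, put

$$\mathcal L_Kg(\xi)=\int g(y)e^{\xi\cdot y-h_K(\xi)}dy .$$

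We show that

$$\int(\mathcal L_Kg)^2d\xi\le(2\pi)^d\int g^2dy.\tag{A.4}$$

We use the classical Fejér–Riesz contour argument along each ray. By density and Fatou's lemma, we may take $g$ smooth and supported in $K$. For a unit vector $\omega$, let

$$F(\zeta)=\int g(y)e^{-\zeta(h_K(\omega)-\omega\cdot y)}dy .$$

This function is entire. Integration by parts shows that it decays faster than any power on $\operatorname{Re}\zeta\ge0$. Cauchy's theorem for $\zeta^{d-1}F(\zeta)^2$ on the first quadrant gives

$$\int_0^\infty F(s)^2s^{d-1}ds\le\int_0^\infty|F(is)|^2s^{d-1}ds=\int_0^\infty|\hat g(s\omega)|^2s^{d-1}ds .$$

Integrating over $\omega$ and applying Plancherel's theorem proves (A.4).

**Step 2.** We may assume $r\ge0$. Let $Y_\ell=\{\lfloor2U\rfloor=\ell\}$ and $K_\ell=\{U\le(\ell+1)/2\}$. Fix integers $\ell$ and $s$, and put $L=2+|s|$. For $\ell_j=\ell$, define

$$I_{j,s}=\mathbb E[G_jr1_{Y_{\ell+s}}].$$

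This vanishes unless $s\ge-C$.

Let $y\in T_j\cap Y_{\ell+s}$ and $\xi\in\Xi_j$. Then $|\xi\cdot(y-x_j)|\le\|y-x_j\|_j\le\kappa L$. By (A.1), $h_{K_{\ell+s}}(\xi)-\xi\cdot x_j\le L$. Therefore

$$I_{j,s}\lesssim Le^{-(\ell+s)/2}\,\mathcal L_{K_{\ell+s}}(r1_{Y_{\ell+s}})(\xi/L).$$

Square this inequality, average over $\xi\in\Xi_j$, and divide by $v_j\asymp e^{-\ell/2}|M_j|$. Lemma 2 and (A.4) then give

$$\sum_{j:\,\ell_j=\ell}\frac{I_{j,s}^2}{v_j}\lesssim L^{d+2}e^{-\ell/2-s}\int_{Y_{\ell+s}}r^2dy\lesssim L^{d+2}e^{-s/2}\,\mathbb E[r^21_{Y_{\ell+s}}].$$

Sum over $\ell$, and then apply Minkowski's inequality to the sum over $s\ge-C$. ∎

### A.4 Proof of Theorem 1: Near Optimal Population

*Lower bound.* We already know that $\lambda_P\ge1$. Fix $x$, and let $r$ be the indicator of $x+M_x$, normalized in $L^2(P)$. If $\|c_k-x\|_x\le1/8$, then $h_k\ge1$ on half of $c_k+M_x/2\subset x+M_x$. So both $\mathbb Erh_k$ and $\mathbb Er1_{H_k}$ are $\gtrsim\sqrt{D(x)}$. Also $P(H_k)\asymp D(x)$. Summing (3.2) over these neurons and taking the supremum over $x$ gives $\lambda_P\gtrsim N(\mu)$.

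*Upper bound.* Write $\|w\|_j^*=\max_{z\in M_j}w\cdot z$, and let $z^*$ be a maximizer. Then

$$w\cdot z\ge\tfrac14\|w\|_j^*\quad\text{on}\quad\tfrac38z^*+\tfrac18M_j\subset\tfrac12M_j.\tag{A.5}$$

Assign each neuron $k$ to one cell $Q_j$ containing $c_k$, written $k\to j$. Then $H_k\subset T_j$ and $P(H_k)\asymp v_j$.

Write $h_k(y)=\sigma(1+w\cdot(y-c_k))$. By (A.5), $v_j\|w\|_j^*\lesssim\mathbb Eh_k\lesssim v_j$. Hence $h_k\lesssim G_j$. By Assumption 2, also $|\tilde x|1_{H_k}\lesssim G_j$ on $\Omega$. For $\rho=|\mu|$, the expression in (3.1) is therefore at most

$$1+C\sum_j\Big(\sum_{k\to j}|\mu_k|\Big)(\mathbb E\,G_j|r|)^2\le1+CN(\mu)\sum_j\frac{(\mathbb E\,G_j|r|)^2}{v_j}.$$

Lemma 4 completes the proof. ∎

### A.5 Entropy of One Cell

Let $\mathcal G$ be the absolute convex hull of the functions $\sigma_\theta(z)=\sigma(\theta\cdot\tilde z)$, where $\theta\in\Theta=S^{d-1}\times[-1,1]$. Put $q=2d/(d+3)$. By entropy we mean the logarithm of a covering number.

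Siegel and Xu (2021) proved the following bound for Lebesgue measure. We need it for empirical measures. We combine their multiscale argument with partitions adapted to the measure, in the spirit of Matoušek (1996).

**Lemma 5.** For every probability measure $Q$ on the unit ball, the $\epsilon$-entropy of $\mathcal G$ in $L^2(Q)$ is $\lesssim\epsilon^{-q}$.

*Proof.* **Step 1.** Consider the absolute convex hull of $N$ vectors of norm at most one in a Hilbert space. Sampling $\lceil\epsilon^{-2}\rceil$ atoms in proportion to the absolute coefficients approximates any element within $\epsilon$; this is Maurey's argument. Counting multisets gives entropy $\lesssim\epsilon^{-2}\log(2+N\epsilon^2)$ for $\epsilon\ge N^{-1/2}$. For smaller $\epsilon$, refining this cover by volume gives entropy $\lesssim N\log(3/(\epsilon\sqrt N))$. So for every $\beta\in(0,2)$ and $\epsilon>0$ the entropy is

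$$\lesssim_\beta N(\epsilon\sqrt N)^{-\beta}.\tag{A.6}$$

**Step 2.** By approximation, we may replace $\Theta$ by a finite subset. Give it the metric $|\theta-\theta'|+Q(H_\theta\triangle H_{\theta'})$, where $H_\theta=\{\sigma_\theta>0\}$. The uniform measure on the ball of radius $2$ gives $H_\theta\triangle H_{\theta'}$ mass $\gtrsim|\theta-\theta'|$. Apply Fact 2 to the average of that measure and $Q$. This yields $2^{-k}$-nets of size $\lesssim2^{kd}$.

Link each net point to a nearest point of the previous net. This produces nested partitions into $O(2^{kd})$ parts of diameter $O(2^{-k})$. For large $k$ the parts are singletons.

In each part, choose from among its elements a maximum-volume basis $\theta_1,\theta_2,\dots$ of its linear span. Every $\theta$ in the part is then $\sum_i\gamma_i(\theta)\theta_i$, where the $\gamma_i$ are linear and $|\gamma_i(\theta)|\le1$. Put $\Pi_k\theta=\sum_i\gamma_i(\theta)\sigma_{\theta_i}$ and $\Pi_{-1}=0$.

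We have $\Pi_k\theta=\sigma_\theta$ wherever $\theta$ and the $\theta_i$ are all active or all inactive. The remaining set has $Q$-mass $O(2^{-k})$, and on it all these preactivations are $O(2^{-k})$. Hence $\|\sigma_\theta-\Pi_k\theta\|_{L^2(Q)}\lesssim2^{-3k/2}$. By linearity on the parent part,

$$\Pi_k\theta-\Pi_{k-1}\theta=\sum_i\gamma_i(\theta)(\sigma_{\theta_i}-\Pi_{k-1}\theta_i).$$

So $\mathcal G\subset\sum_k\mathcal G_k$, where $\mathcal G_k$ is the absolute convex hull of $O(2^{kd})$ functions of norm $O(2^{-3k/2})$.

**Step 3.** We may assume $\epsilon\le2$. Choose $k_0\ge0$ with $2^{-k_0(d+3)/2}\asymp\epsilon$. Cover $\mathcal G_k$ at accuracy $c\epsilon(1+|k-k_0|)^{-2}$. By (A.6), this costs entropy

$$\lesssim_\beta2^{k_0d}\,2^{(k-k_0)d(1-\beta/q)}(1+|k-k_0|)^4 .$$

Take $\beta=q/2$ for $k\le k_0$, and $\beta=1+q/2$ for $k>k_0$. The sum over $k$ is $\lesssim2^{k_0d}\asymp\epsilon^{-q}$. ∎

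### A.6 Proof of Theorem 2: Upper Bound

If $v_n\ge1/2$, then $W(v_n)=1$ and the theorem is trivial. Otherwise $W(v_n)\ge v_n\ge n^{-2/3}$. Call a cell *large* if $v_j\ge c_0v_n$. There are $O(1/v_n)$ large cells. By Lemma 3, the points outside them have probability at most $W(v_n)$.

**Step 1: flatness bounds the variation in each large cell.** For each large cell, fix a $\frac1{16}$-net $Z_j$ of $M_j/2$ in the norm $\|\cdot\|_j$, of size $O(1)$. The sets $x_j+M_j$ and $x_j+z+M_j/16$, for $z\in Z_j$, have probability $\asymp v_j$. Let $\mathcal E$ be the event that $P_n$ and $P$ agree within a factor $2$ on all of them. Since $nv_n\ge n^{1/3}$, Chernoff's bound gives $\Pr(\mathcal E^c)\lesssim1/n$. So $\mathcal E^c$ contributes $O(1/n)$ to (4.1) and (4.2).

Assume $\mathcal E$, and let $\lambda_Q\le S$ with $Q\in\{P,P_n\}$. Suppose the kink of neuron $k$ meets $Q_j$. By (A.5), $\sigma_k\ge\|w_k\|_j^*/4$ on one of the sets $x_j+z+M_j/16$. Test (3.1) with the normalized indicator of $x_j+M_j$ and use (3.2). This gives

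$$\sum_{k:\ \text{kink meets }Q_j}|u_k|\,\|w_k\|_j^*\lesssim S/v_j .$$

All other neurons are affine on $Q_j$. Use John coordinates, scaled so that $Q_j$ lies in the unit ball. Then on $Q_j$ the network is an affine function plus an element of $A_j\mathcal G$, where $A_j=CS/v_j$.

Let $\mathcal K$ consist of $f_0$ and the clippings of all networks that have this form on every large cell. This class does not depend on the sample. By Lemma 5 and Fact 3, its $\epsilon$-entropy is $\lesssim(A_j/\epsilon)^q$ in $L^2$ of any probability measure on $Q_j$.

**Step 2: symmetrization.** We use the offset method of Liang, Rakhlin and Sridharan (2015). In this step, $P$ and $P_n$ also denote expectations over $(x,y)$. For $g\in\mathcal K$, put

$$e_g=(g-y)^2-(f_0-y)^2,\qquad \phi_g=2e_g-e_g^2/32 .$$

Then $|e_g|\le4$, $Pe_g=\|g-f_0\|^2$ and $Pe_g^2\le16Pe_g$. Also $|\phi_g|\le3|e_g|$, and $\phi_g$ is a $9$-Lipschitz function of $g(x)$. We have

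$$Pe_g-2P_ne_g\le(P-P_n)\phi_g-(P+P_n)e_g^2/32 .$$

Introduce a ghost sample and independent signs $\varepsilon_i$. This gives

$$\mathbb E\sup_{\mathcal K}(Pe_g-2P_ne_g)\le\frac2n\,\mathbb E\sup_{\mathcal K}\sum_i\Big[\varepsilon_i\phi_g(x_i,y_i)-\frac{\phi_g(x_i,y_i)^2}{288}\Big].\tag{A.7}$$

The supremum on the left is nonnegative, because $f_0\in\mathcal K$.

**Step 3: summing over cells.** Assign each sample to the first large cell containing it, and bound the supremum in (A.7) cell by cell. The unassigned samples contribute $O(nW(v_n))$ to the sum in expectation.

Consider a cell with $n_j\ge1$ samples. Replace $\phi_g$ by its nearest point $\phi'$ in a $\gamma$-net, using $\phi_g^2\ge\phi'^2/2-(\phi_g-\phi')^2$. For every $t>0$,

$$\mathbb E_\varepsilon\exp\Big(t\sum_i\varepsilon_i\phi_i'-\frac{t^2}2\sum_i\phi_i'^2\Big)\le1 .$$

So the expected maximum over the net is at most a constant times its entropy. Dudley's bound controls the remainder. The cell therefore contributes

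$$\lesssim(A_j/\gamma)^q+\sqrt{n_j}\,A_j^{q/2}\gamma^{1-q/2}+n_j\gamma^2 .$$

Choosing $n_j\gamma^2=(A_j/\gamma)^q$ makes this $\lesssim(A_j^2n_j)^{d/(2d+3)}$. Since $\mathbb En_j\lesssim nv_j$, Jensen's inequality bounds its expectation by a constant times

$$(S^2n/v_j)^{\frac d{2d+3}}=nv_j\,(v_n/v_j)^{\frac{3d+3}{2d+3}} .$$

The last exponent exceeds $1$, so (A.2) proves (4.1).

For (4.2), use ordinary symmetrization and Dudley's bound. Cell $j$ now contributes

$$\lesssim\sqrt{nv_j}\,A_j^{q/2}\asymp nv_j(v_n/v_j)^\theta,\qquad\theta=\frac{3d+3}{2d+6}.$$

If $d\ge4$, then $\theta>1$ and (A.2) applies. On the ball, $W(s)\asymp s^{2/(d+1)}$ by Fact 4, and hence $\sum_{v_j\le s}v_j\lesssim s^{2/(d+1)}$. For $d\ge2$ we have $\theta>2/(d+1)$, so the dyadic sum is again $\lesssim W(v_n)$. ∎

### A.7 Flat Networks That Hide from the Sample

**Lemma 6.** Let Assumptions 1 and 2 hold, $n\ge n_0$ and $n^{-3/4}\le v\le1/2$. Put $A=(nv)^{(d+3)/(2d)}$. Then both parts of Theorem 3 hold with $S$ replaced by $1+CAv$ and $W(v_n)$ replaced by $W(v)$. The networks involved also satisfy $V(\mu)\lesssim AvW(v)$.

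*Proof.* **Step 1: a good event.** Let $J=J(v)$ and $G=\sum_{j\in J}G_j$. By Lemma 4 and Cauchy–Schwarz,

$$\|G\|^2=\sum_{j\in J}\mathbb E\,G_jG\lesssim\sqrt{v|J|}\,\|G\| .$$

So by Markov's inequality, with probability at least $0.9$,

$$P_nG^2\le C_1v|J|.\tag{A.8}$$

Put $h=(C_2nv)^{-1/d}\le n^{-1/(4d)}$, where $C_2\ge1$ is fixed below.

**Step 2: wave packets.** Let $\psi_0$ be a tensor product of Meyer scaling functions. It is real, Schwartz and band-limited, and its integer translates are orthonormal. Put $\psi(z)=c\,\psi_0(z)\cos(2\pi Lz_1)$ for a large integer $L=L(d)$. The integer translates of $\psi$ are orthogonal, and $\hat\psi$ is compactly supported in $\{s\omega:\omega\in\Gamma,\ |s|\ge1\}$. Choose $c$ so that $\sum_k|\psi(z-k)|\le1/2$.

Work in the coordinates of Lemma 1(b) at $x_j$. For coefficients $|\alpha_k|\le1$, let

$$F(z)=\sum_{k\in\mathbb Z^d,\ |hk|\le1/128}\alpha_k\psi(z/h-k).$$

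Choose $C_2$ so that this sum has at least $4C_1nv$ terms. Fourier inversion in polar coordinates gives $F(z)=\int_\Gamma F_\omega(\omega\cdot z)\,d\omega$, where

$$F_\omega(t)=(2\pi)^{-d}\int_{\mathbb R}\hat F(s\omega)e^{ist}|s|^{d-1}ds=\sum_k\alpha_k\psi_\omega(t/h-\omega\cdot k).$$

Here $\psi_\omega$ is the same transform of $\psi$, and it is Schwartz uniformly in $\omega$. So $F_\omega(t)=O(h^{12d})=O(n^{-3})$ for $|t|\ge1$.

Take a smooth cutoff $\chi$ equal to one on $[-1,1]$ and supported in $(-2,2)$. Uniformly in $z$,

$$F(z)=\int_\Gamma\int_{-2}^2(\chi F_\omega)''(b)\,\sigma(\omega\cdot z-b)\,db\,d\omega+O(n^{-3}).$$

By Cauchy–Schwarz and Plancherel, the total mass of this representation is

$$\lesssim\Big(\int|\hat F(\xi)|^2|\xi|^{d+3}d\xi\Big)^{1/2}\lesssim h^{-(d+3)/2}\asymp A .$$

Partition $\Gamma\times[-2,2]$ into sufficiently small pieces, and move the mass of each piece to one of its points. Since $\Omega$ is bounded, this gives a finite network with the following properties.

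- Its neurons are fixed. Their coefficients are linear in $\alpha$ and have $\ell_1$ norm $O(A)$.
- It equals $F1_{\{|z|\le1/64\}}+O(n^{-3})$ on $\Omega$.
- Each neuron is active only within $T_j$, and $\sigma(\omega\cdot z-b)\lesssim G_j$.

**Step 3: combining the cells.** Add these networks over $j\in J$, with separate coefficients in each cell. Call the result $f_\alpha$, where $\alpha\in\mathbb R^I$ and $|I|\asymp nv|J|\asymp nW(v)$.

The balls $\{|z|\le1/64\}$ lie in the disjoint sets $E_j$, and $|J|\lesssim n$. So $|f_\alpha|\le1$ on $\Omega$ whenever $|\alpha|_\infty\le1$. On each ball, $P$ has density $\asymp v$ in the coordinates $z$. Orthogonality and rapid decay give, for all $\alpha\in\mathbb R^I$,

$$\|f_\alpha\|\ge c\sqrt{vh^d}\,|\alpha|-Cn^{-2}|\alpha|_\infty\gtrsim|\alpha|/\sqrt n.\tag{A.9}$$

Realize each nonzero term $\gamma\,\sigma(\omega\cdot z-b)$ by putting a factor $\sqrt{|\gamma|}$ in each layer. Suppose $|\alpha|_\infty\le1$ and $\alpha$ is supported on the cells in $J'\subset J$. Then (3.1) gives

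$$\lambda_Q\le1+CA\,\lambda_{\max}\big((\mathbb E_QG_iG_j)_{i,j\in J'}\big).\tag{A.10}$$

For $Q=P$, Lemma 4 bounds this by $1+CAv$. Each term contributes $O(|\gamma|v^2)$ to $V(\mu)$, so $V(\mu)\lesssim|J|Av^2\lesssim AvW(v)$.

**Step 4: part 1.** Assume (A.8). Let $J'$ be the set of $j\in J$ with $P_n(G_jG)\le2C_1v$. Then $|J'|\ge|J|/2$. For $Q=P_n$, the matrix in (A.10) is symmetric and nonnegative, with row sums at most $2C_1v$. Hence $\lambda_{P_n}\le1+CAv$.

At most $2C_1nv|J'|$ samples lie in $\bigcup_{j\in J'}T_j$, and $f_\alpha$ vanishes outside this union. So the equations $f_\alpha(x_i)=0$ impose at most half as many constraints as there are coefficients in $J'$. Take a vertex of the intersection of their solution space with the cube. At least half of its coordinates equal $\pm1$. By (A.9), $\|f_\alpha\|^2\gtrsim|I|/n\asymp W(v)$. The kinks were fixed in advance, so almost surely no sample lies on one.

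**Step 5: part 2.** Draw $\alpha$ uniformly from $[-1,1]^I$, and condition on inputs satisfying (A.8). At most $C_1nv|J|\le|I|/2$ samples lie in $\bigcup_{j\in J}T_j$. The labels therefore reveal only the projection $\alpha_Y$ of $\alpha$ onto a subspace $Y$ of dimension at most $|I|/2$.

Gaussians maximize differential entropy at a given covariance. Hence

$$\operatorname{Ent}(\alpha_{Y^\perp}\mid\alpha_Y)\ge|I|\log2-\tfrac{|I|}4\log\tfrac{2\pi e}3\ge0 .$$

By the same principle, every estimate $\hat\alpha$ satisfies $\mathbb E|\hat\alpha-\alpha|^2\ge\dim Y^\perp/(2\pi e)\gtrsim|I|$.

Given $\hat f$, let $f_{\hat\alpha}$ be its orthogonal projection onto $\{f_\alpha:\alpha\in\mathbb R^I\}$. By (A.9), $\mathbb E\|\hat f-f_\alpha\|^2\gtrsim|I|/n\asymp W(v)$. Averaging over the inputs loses at most a factor $0.9$. Some fixed $\alpha$ has risk at least this average. ∎

### A.8 Proofs of Theorem 3, Corollary 4 and Proposition 5

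For Theorem 3, apply Lemma 6 with $v=c\min(v_n,1/2)$. This is at least $n^{-3/4}$ when $n\ge n_0$. We have

$$Av=S\,(v/v_n)^{(3d+3)/(2d)},$$

so a small enough $c$ ensures $1+CAv\le S$. By Lemma 3, $W(v)\gtrsim W(v_n)$.

Corollary 4 follows from Theorems 2 and 3 and Fact 4.

For Proposition 5, take $v=c\,n^{-(d+1)/(3d+1)}$. Then

$$AvW(v)\asymp\big(nv^{(3d+1)/(d+1)}\big)^{(d+3)/(2d)} .$$

So $V(\mu)\le1$ for small $c$, while $W(v)\asymp n^{-2/(3d+1)}$. ∎

## B Background

**Fact 1** (Grünbaum's inequality; Lovász and Vempala, 2007). A halfspace containing the mean of a log-concave distribution has probability at least $1/e$.

**Fact 2** (Haussler, 1995). Let $Q$ be a probability measure. A class of sets of VC dimension $d$ has $\delta$-packing number at most $e(d+1)(2e/\delta)^d$ in the distance $Q(H\triangle H')$, for $0<\delta\le1$. Open halfspaces with nonzero normal in $\mathbb R^d$ are a union of $2d$ classes of VC dimension at most $d$. These are obtained by normalizing one coordinate of the normal to $\pm1$ (Wenocur and Dudley, 1981).

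**Fact 3** (van der Vaart and Wellner, 1996, Section 2.6). For a fixed $g$, the clippings of $g$ plus an affine function form a VC-subgraph class of index $O(d)$. Its $\epsilon$-entropy in any $L^2(Q)$ is $\lesssim\log(2/\epsilon)$ for $\epsilon\le1$.

**Fact 4** (Bárány and Larman, 1988). For the uniform distribution on a convex body and $v\le c$,

$$v\log^{d-1}(1/v)\lesssim W(v)\lesssim v^{2/(d+1)}.$$

Balls attain the upper order. Polytopes attain the lower order, with a constant depending on the polytope.
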